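# The Optimal Rate of Non-Adaptive Gradient Descent for Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For logistic regression on data with margin $\gamma$, Kale et al. (2026) showed that an increasing step-size schedule, fixed in advance, gives loss $\exp(-\Omega(t^{1/3}))$ whatever the sample size. We determine how far such schedules can go. For every sufficiently small fixed margin, the best worst-case loss after $T$ steps is $\exp(-\Theta(\sqrt T))$. It is attained by an anytime schedule that never increases the loss. The lower bound holds for every sequence of nonnegative step-sizes, including unstable, non-monotone and horizon-dependent ones. It follows from a stronger fact: once the step-sizes sum to more than $\exp(C\sqrt T)$, the final loss is exponentially *large* on some dataset. In particular, no geometric schedule is safe on all datasets, however slowly it grows.

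## 1 Introduction

Most learning-rate schedules are fixed before training starts. Gradient descent (GD) then runs
$$\mathbf w_0=\mathbf 0,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla\mathcal L(\mathbf w_t)\tag{1}$$
with step-sizes that never depend on the observed losses or gradients. How fast can such a method be if its steps may far exceed the classical stability limit? The standard model for this question is the logistic loss
$$\mathcal L(\mathbf w)=\frac1n\sum_{i=1}^n\ln\bigl(1+\exp(-y_i\mathbf x_i^\top\mathbf w)\bigr)$$
on data that are separable with margin $\gamma$.

Wu et al. (2024) showed that a large constant step-size gives loss $\widetilde O(1/T^2)$, after an oscillating phase and for a budget $T$ at least proportional to $n$. Kale et al. (2026) removed both restrictions with an increasing schedule. Their loss decreases monotonically at the rate $\exp(-\Omega(t^{1/3}))$, with constants that depend on $\gamma$ alone. This suggests that step-size growth might replace both instability and adaptivity, and it raises three questions. Can a faster schedule give a truly exponential rate? Does instability help once growth is allowed? Does feedback from the loss add anything?

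We answer these questions for guarantees of the same kind as theirs, namely bounds on the last iterate that depend only on the margin. A non-adaptive schedule needs $\Theta(\ln^2(1/\varepsilon))$ steps to guarantee loss $\varepsilon$, and a stable schedule achieves this. So exponential convergence is impossible, and instability does not improve the dependence on $\varepsilon$. Feedback does improve it: with loss-dependent steps, the number of iterations need not depend on $\varepsilon$ at all (Zhang et al., 2025).

**Contributions.**

1. **A stable anytime schedule with rate $\exp(-\Omega(\gamma\sqrt t))$ (Section 3.2).** We improve the exponent $1/3$ to $1/2$. Among schedules that stay below the edge of stability, this rate is optimal in both $\gamma$ and $t$.
2. **A matching lower bound for all schedules (Section 3.3).** This is our main result. For every margin below an absolute constant, every schedule has worst-case loss at least $\frac14\exp(-C\sqrt T)$. We assume nothing about its shape or size, and no logarithmic factor is lost in the exponent.

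**Organization of the paper.** Section 2 discusses earlier work. Section 3 states the results with proof sketches, and Section 4 lists what remains open. Complete proofs are in the appendices.

## 2 Related Works

Step-sizes that react to the current loss converge quickly on separable data (Nacson et al., 2019; Axiotis and Sviridenko, 2023; Vaswani and Babanezhad, 2025). With large steps of this kind, the averaged iterate reaches any accuracy after $1/\gamma^2$ steps (Zhang et al., 2025). Their proof also covers the best iterate, at which an adaptive rule can stop. Their lower bound applies to all first-order methods, and therefore cannot grow with $1/\varepsilon$.

For constant step-sizes, Crawshaw and Liu (2026), Gong and Li (2026), Wen et al. (2026) and Musat and Boumal (2026) have greatly improved on the rate of Wu et al. (2024). Their guarantees depend on the sample size or on finer properties of the dataset. The closest earlier result is that of Kale et al. (2026), which depends on neither. We know of no earlier lower bound in that setting that covers all schedules and grows with $1/\varepsilon$.

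In smooth convex optimization, the silver schedule of Altschuler and Parrilo (2025) is now known to be optimal (Ye and Liu, 2026; Jeong and Hong, 2026). That line of work builds a hard function from selected long steps of the schedule, called checkpoints (Ma and Chen, 2026). In Jung et al. (2026), each checkpoint activates the next function in a chain, and our construction follows the same outline. Their components have tunable thresholds and vanish when inactive, whereas logistic terms have no thresholds, never vanish, and must share a fixed margin. Wen et al. (2026) also specify logistic instances through a Gram matrix, and use an extra sample to set up an initial state.

## 3 Non-Adaptive Schedules for Logistic Loss

### 3.1 Preliminaries

**Notations.** We absorb the labels into the features and write $\mathbf x_i$ for $y_i\mathbf x_i$. A *schedule* is a deterministic sequence $\eta=(\eta_t)_{t\ge0}$ of nonnegative numbers.

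**Assumption 3.1.** For all $i$, $\|\mathbf x_i\|\le1$ and $\mathbf x_i^\top\mathbf w^\star\ge\gamma$, where $\mathbf w^\star$ is a unit vector and $\gamma>0$.

Let $W_\gamma(\eta,T)$ be the supremum of $\mathcal L(\mathbf w_T)$ over all datasets, of any size and dimension, that satisfy Assumption 3.1.

**Properties of the Logistic Loss.** Put $s(m)=1/(1+e^m)$. Following Wu et al. (2024), we use the gradient potential $G(\mathbf w)=\frac1n\sum_i s(\mathbf x_i^\top\mathbf w)$. Since $|s'|\le s$, Assumption 3.1 gives
$$\gamma G\le\|\nabla\mathcal L\|\le G,\qquad \nabla^2\mathcal L\preccurlyeq G\,\mathbf I,\qquad G(\mathbf w+\mathbf v)\le e^{\|\mathbf v\|}G(\mathbf w).\tag{2}$$
The function $\Psi(m)=m+e^m$ is convex, with $\Psi'=1/s$ and $\Psi(m)\le2e^m$. Hence, for $a\ge0$,
$$\tilde m\ge m+a\,s(m)\quad\Longrightarrow\quad\Psi(\tilde m)\ge\Psi(m)+a.\tag{3}$$

### 3.2 Analysis with Stable Schedules

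We use the schedule
$$\eta_t=\frac{S_t}{14\ln S_t},\qquad S_t=e+\gamma^2\sum_{k<t}\eta_k.\tag{4}$$
It has the form proposed by Kale et al. (2026), with $\ln S_t$ in place of $\ln^2S_t$.

**Theorem 3.2.** *Under Assumption 3.1, GD with the schedule (4) satisfies, for all $t\ge0$,*
$$\eta_t\,\lambda_{\max}(\nabla^2\mathcal L(\mathbf w_t))\le\tfrac12,\qquad \mathcal L(\mathbf w_{t+1})\le\mathcal L(\mathbf w_t)\le7\exp(-\gamma\sqrt t/6).$$

*Proof sketch.* Kale et al. bound the curvature by the loss, which is $O(\ln^2S_t/S_t)$. We bound it by $\|\nabla\mathcal L\|/\gamma$ instead. Along a stable trajectory the gradient norm is non-increasing, and a potential argument shows that it is $O(\gamma\ln S_t/S_t)$. The next step is then stable as well. Finally, $\ln^2S_t$ grows linearly in $\gamma^2t$. ∎

Call a schedule *stable* if $\eta_t\lambda_{\max}(\nabla^2\mathcal L(\mathbf w_t))\le2$ for all $t<T$ on every dataset satisfying Assumption 3.1.

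**Proposition 3.3.** *There is an absolute constant $C'$ such that, for $\gamma\le1/5$, every stable schedule has $W_\gamma(\eta,T)\ge\frac1{28}\exp(-C'\gamma\sqrt T)$.*

Both results are proved in Appendix A.1.

### 3.3 Analysis with Arbitrary Schedules

Proposition 3.3 leaves room for schedules that lose stability and later recover. This is how large constant steps and silver steps obtain their gains. Our main theorem shows that no such schedule improves the exponent $1/2$.

**Theorem 3.4.** *There are absolute constants $\gamma_0,C>0$ with the following property. Let $\gamma\le\gamma_0$ and $T\ge1$, let $\eta$ be any schedule, and put $H=1+\sum_{t<T}\eta_t$. Then:*

1. *$W_\gamma(\eta,T)\ge1/(4H)$.*
2. *If $H\ge\exp(C\sqrt T)$, then $W_\gamma(\eta,T)\ge H^{1/100}$.*

Together with Theorem 3.2, this determines the optimal rate.

**Corollary 3.5.** *For $\gamma\le\gamma_0$ and $T\ge1$,*
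$$\tfrac14\exp(-C\sqrt T)\ \le\ \inf_\eta W_\gamma(\eta,T)\ \le\ 7\exp(-\gamma\sqrt T/6).$$
*For fixed $\gamma\le\gamma_0$, guaranteeing loss $\varepsilon$ therefore takes $\Theta(\ln^2(1/\varepsilon))$ steps. Moreover, $W_\gamma(\eta,T)\to\infty$ if $\eta_t=\eta_0(1+c)^t$ with $\eta_0,c>0$, or if $\eta_t=\exp(t^a)$ with $a>1/2$.*

The full proof of Theorem 3.4 is in Appendix A.2.

*Proof sketch.* Part 1 holds because a point of weight $1/H$ is hardly learned. For part 2, let $R=\ln H$. The dataset has three components.

An *anchor* is learned early and gives the iterate a frozen component of size $D\gg R$. This lets us add a chosen offset to the margin of every other point.

A *relay* is a chain of points in which neighbors are negatively correlated. At each checkpoint, the misclassified point is over-corrected, and this misclassifies its successor by a larger amount. It also misclassifies its predecessor, whose reaction could destroy the chain, so auxiliary *dampers* switch the predecessor off. The weight of the misclassified point drops by at most a constant factor each time the sum of the step-sizes doubles. We can thus afford to run the relay through $O(\sqrt T)$ doublings.

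If there are more doublings than this, then two consecutive ones near the end take only $O(\sqrt T)$ steps. During those steps a rare misclassified point, the *clock*, moves the iterate by about $D/\sqrt T\gg1$ per step, which starts the relay. A displacement $h$ can activate a point that is $e^{\Omega(h)}$ times heavier than the clock. To absorb that point safely, the schedule would have to shrink its steps by the same factor and spend $\Omega(h)$ iterations growing them back. It has no time to do so. The relay therefore reaches heavy points, and one of them is badly misclassified at time $T$. ∎

Some upper bound on $\gamma$ is necessary. For $\gamma>1/\sqrt2$ all points are positively correlated, and one huge step gives any accuracy. Our hard datasets have only $O(\sqrt T)$ distinct points, but their multiplicities are very unequal and $n$ is at least exponential in $\sqrt T$. There is thus no conflict with the $n$-dependent rates of Section 2.

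## 4 Conclusion and Future Work

When only the margin is known, the optimal rate of non-adaptive GD is $\exp(-\Theta(\sqrt T))$, and a simple stable schedule attains it. Our constant $\gamma_0$ is very small, and we have not tried to optimize it. The dependence on $\gamma$ is sharp for stable schedules, but we do not know whether unstable ones can improve it. The lower bound concerns the last iterate of a deterministic schedule with nonnegative steps. The best iterate, random schedules and momentum remain open.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. arXiv:2306.14381, 2023.
- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
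- X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.
- S. Kale, P. Manupriya, P. Marion, F. Bach and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A.-A. Musat and N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
- M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.
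- A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.
- S. Vaswani and R. Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. arXiv:2503.00229, 2025.
- H. Wen, K. Wen and J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
- J. Wu, P. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
- R. Zhang, J. Wu, L. Lin and P. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## Appendix A: Main Proofs

The lower bounds use weighted datasets, in which $\mathbf x_i$ has weight $q_i\ge0$ in place of $1/n$. Rational weights are realized by repeating points. The first $T$ iterates depend continuously on the weights, so allowing real weights changes neither $W_\gamma$ nor the notion of stability.

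We write $\mathbf w_t=\sum_i\alpha_i(t)\mathbf x_i$, where $\alpha_i(0)=0$ and
$$\alpha_i(t+1)=\alpha_i(t)+\eta_t\,q_i\,s(m_i(t)),\qquad m_i(t)=\mathbf x_i^\top\mathbf w_t.\tag{5}$$
We call $q_is(m_i)$ the *rate* of point $i$, and an increase of $\alpha_i$ a *gain*. The rate is at most $q_i\min\{1,e^{-m_i}\}$, and it is at least $q_i/2$ when $m_i\le0$.

### A.1 Analysis with Stable Schedules

**Proof of Theorem 3.2.** We prove $\eta_tG(\mathbf w_t)\le1/2$ by induction. By (2) and Lemma B.1, this gives the curvature bound and monotonicity. If $S_t<2e$, the claim holds because $\eta_t<1/2$ and $G\le1$.

Suppose $S_t\ge2e$, and let $A_t=\sum_{k<t}\eta_k$. Then $\gamma^2A_t\ge S_t/2$. The steps increase and $\eta_{t-1}\le A_t/2$, so
$$\sum_{k<t}A_k\eta_k=\tfrac12\Bigl(A_t^2-\sum_{k<t}\eta_k^2\Bigr)\ge A_t^2/4.$$
Apply Lemma B.1 with $\mathbf u=\gamma^{-1}\ln(S_t)\,\mathbf w^\star$, for which $\mathcal L(\mathbf u)\le1/S_t$. We get
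$$A_t\mathcal L(\mathbf w_t)+\frac{A_t^2}8\|\nabla\mathcal L(\mathbf w_t)\|^2\le\frac{3\ln^2S_t}{2\gamma^2}.$$
Hence $G(\mathbf w_t)\le\|\nabla\mathcal L(\mathbf w_t)\|/\gamma\le7\ln S_t/S_t$, which closes the induction.

The same inequality gives $\mathcal L(\mathbf w_t)\le3\ln^2S_t/S_t\le7S_t^{-1/2}$. When $S_t<2e$, the bound $7S_t^{-1/2}$ follows from $\mathcal L(\mathbf w_t)\le\ln2$. Finally, $\ln S_{t+1}-\ln S_t\ge\gamma^2/(15\ln S_t)$, so $\ln^2S_t\ge2\gamma^2t/15\ge\gamma^2t/9$. ∎

**Proof of Proposition 3.3.** Let $b=3\gamma$ and $\kappa\in[0,1]$. Give total weight $1-p$ to the pair $(b,0,\pm\frac12)$ and total weight $p\le\frac12$ to the pair $(-\kappa b,b,\pm\frac12)$, split equally within each pair. Assumption 3.1 holds with $\mathbf w^\star=(1,2,0)/\sqrt5$. The third coordinate of $\mathbf w_t$ stays zero.

Let $a_1,a_2$ be $b^2$ times the total coefficients of the two pairs. Their margins are $m_1=a_1-\kappa a_2$ and $m_2=(1+\kappa^2)a_2-\kappa a_1$. Fix $t<T$ and put $U_t=b^2\sum_{k<t}\eta_k$. Then $a_2(t)\le pU_t$. Since $m_1\le a_1$, (3) gives $e^{a_1(t)}\ge U_t/4$.

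If $U_t\ge7$, take $p=\ln U_t/(8U_t)$. Then $m_2(t)<0$ for $\kappa=1$ and $m_2(t)\ge0$ for $\kappa=0$, so $m_2(t)=0$ for some $\kappa$. The third diagonal entry of the Hessian is then at least $p/16$, and stability forces $\eta_t\le256\,U_t/\ln U_t$. If $U_t<7$, take $\kappa=0$ and $p=1/7$. Then $m_2(t)\in[0,1]$, and stability forces $\eta_t\le300$.

In both cases $V_t=U_t+7$ satisfies $\eta_t\le300\,V_t/\ln V_t$. Thus $\ln^2V_{t+1}-\ln^2V_t=O(\gamma^2)$, and $V_T\le7\exp(C'\gamma\sqrt T)$. With $\kappa=0$ and $p=1/V_T$ we have $m_2(T)\le1$, so the final loss is at least $1/(4V_T)$. ∎

### A.2 Analysis with Arbitrary Schedules

Put $H_t=1+\sum_{k<t}\eta_k$, so that $H=H_T$. For part 1 of Theorem 3.4, take two orthogonal unit vectors with weights $1/H$ and $1-1/H$. The first has margin at most $1$ at time $T$, so the loss is at least $1/(4H)$. The rest of this section proves part 2.

#### Conventions

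Fix
$$\theta=10^{-7},\qquad\zeta=10^{-4},\qquad\omega=\zeta\theta,\qquad K=10/\theta^2,\qquad B=20/\omega,$$
and note that $1/(2\theta)\le B\le(4\theta)^{-2}$. Next let $\nu>0$ be a sufficiently small absolute constant, and then let $C$ be sufficiently large in terms of $\nu$. Constants in $O(\cdot)$ depend on neither. Write
$$R=\ln H\ge C\sqrt T,\qquad\Lambda=H^{1/100},\qquad N=\lceil\sqrt T\rceil.$$
Thus $N\le R$, and every factor $e^{O(N)}$ is at most $\Lambda^{1/4}$. Any fixed positive power of $H$ exceeds any fixed polynomial in $R$ and $1/\nu$.

It suffices to construct points of norm at most $2$ with total weight at most $1/4$. Indeed, replacing $(\mathbf x_i,q_i)$ by $(\mathbf x_i/2,4q_i)$ preserves every $m_i(t)$ and increases the loss. The unused weight goes to a unit vector orthogonal to all the points.

We define *doubling times* in $\{0,\dots,T\}$ as follows. The first is $0$. Each later one is the first time at which $H_t$ is at least twice its value at the preceding doubling time.

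**Lemma A.1.** *If $(t,t']$ contains no doubling time, then $H_{t'}\le2H_t$. If it contains $l$ doubling times, and $\eta_k\le M\max\{x,H_k\}$ for $t\le k<t'$, then*
$$\max\{x,H_{t'}\}\le2(2+2M)^l\max\{x,H_t\}.$$

*Proof.* For the first claim, compare both values with $H_\tau$ at the last doubling time $\tau\le t$. For the second, each step that ends at a doubling time multiplies $\max\{x,H_k\}$ by at most $1+M$. Each of the $l+1$ remaining stretches multiplies it by at most $2$. ∎

#### The anchor

We distinguish three types of schedule.

- **Type I.** Some step $k<T$ has $\eta_k\ge\Lambda^6H_k^2$.
- **Type II.** The schedule is not of type I, and some step $k<T$ has $H_k\le\Lambda$ and $\eta_k\ge R^2H_k$.
- **Type III.** All other schedules.

For types I and II, fix such a $k$, let $Y=\eta_k/H_k\ge R^2$, and set
$$\sigma=k+1,\qquad D=\nu Y/64,\qquad q_a=1/(16H_k),\qquad q_{\bar a}=0.$$
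For type III, let $\sigma$ be the first time with $H_\sigma>\Lambda$, and set
$$D=R/(2000\nu),\qquad q_a=1/16,\qquad q_{\bar a}=\Lambda^{-1/2}/16.$$
These definitions give
$$\frac R{2000\nu}\le D\le H_\sigma;\qquad D^2\ge\Lambda^{5.5}H_\sigma\ \text{ (type I)};\qquad H_\sigma\le2\Lambda^8\ \text{ (types II, III)}.\tag{6}$$
In particular, $\omega D\ge20R$.

Let $\mathbf e_1,\dots,\mathbf e_5$ be orthonormal. The anchor is $\mathbf x_a=\nu(\mathbf e_1+\mathbf e_2)$, with weight $q_a$. We also include $\mathbf x_{\bar a}=\nu^2\mathbf e_2$, with weight $q_{\bar a}$, whose role is to freeze the anchor.

For $\lambda\in[0,1]$ put $\mathbf e=\lambda\mathbf e_1+\sqrt{1-\lambda^2}\,\mathbf e_3$. Every other point is called *ordinary*. It has the form $\kappa_i\mathbf e$ plus a fixed vector orthogonal to $\mathbf e_1,\mathbf e_2,\mathbf e_3$, with $|\kappa_i|\le1$. The anchor contributes $\kappa_id(t)$ to its margin, where $d(t)=\lambda\nu\alpha_a(t)$.

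The *truncated process* is (5), except that for $t\ge\sigma$ the anchor's gain in step $t$ is capped at $H^{-10}\eta_t$. In this process, $0\le d(t+1)-d(t)\le H^{-10}\eta_t$ for $t\ge\sigma$.

**Lemma A.2.** *Suppose the ordinary points have total weight at most $D/(\Lambda^{1/2}H_\sigma)$. Then $\lambda$ can be chosen so that $d(\sigma)=D$. With this choice, the truncated process coincides with GD, provided that it satisfies*
$$\sum_{i\text{ ordinary}}\kappa_i\alpha_i(t)\ge-D\qquad(\sigma\le t\le T).\tag{7}$$

*Proof.* We have
$$m_{\bar a}=\nu^3\alpha_a+\nu^4\alpha_{\bar a},\qquad m_a=\nu^2\alpha_a+m_{\bar a}/\nu+\lambda\nu\sum_{i\text{ ordinary}}\kappa_i\alpha_i.$$
The value $d(\sigma)$ is continuous in $\lambda$ and vanishes at $\lambda=0$. It therefore suffices to show that $\nu\alpha_a(\sigma)\ge D$ when $\lambda=1$.

For types I and II, $\alpha_a(k)\le1/16$, and the ordinary coefficients at time $k$ sum to at most $DH_k/H_\sigma\le\nu$. So $m_a(k)\le1$, and $\alpha_a(\sigma)\ge q_a\eta_k/4=D/\nu$.

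For type III, let $t'<\sigma$ be the last time with $H_{t'}\le\Lambda^{1/2}$. Then $H_{t'}\ge\Lambda^{1/2}/(2R^2)$. Up to time $t'$, both $\alpha_{\bar a}$ and the sum of the ordinary coefficients are at most $1$, so $m_a\le2\nu^2\alpha_a+1$. If $\nu\alpha_a(t')<D$, then $m_a\le R/1000+1$ up to time $t'$. This gives the contradiction
$$\alpha_a(t')\ge\tfrac1{16}(H_{t'}-1)\,s(R/1000+1)\ge H^{1/500}>D/\nu.$$

Now fix $\lambda$ with $d(\sigma)=D$. We claim that $m_{\bar a}(\sigma)\ge10\nu R$. For types I and II, $m_{\bar a}(\sigma)\ge\nu^2D\ge\nu^3R^2/64$. For type III, (3) gives $\Psi(m_{\bar a}(\sigma))\ge\nu^4q_{\bar a}(H_\sigma-1)$, so $m_{\bar a}(\sigma)\ge R/300$. This proves the claim.

Both $m_{\bar a}$ and $\alpha_a$ are non-decreasing, and $\nu^2\alpha_a(\sigma)\ge\nu D$. Under (7), we thus have $m_a(t)\ge10R$ for all $t\ge\sigma$, and the cap never binds. ∎

From now on we use this $\lambda$ and analyze the truncated process. We check the weight bound and (7) for each dataset below.

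#### The relay

The relay is built from a step $t_0<T$ and positive numbers $q_0,p,Q$. With $h_0=q_0\eta_{t_0}$, we require
$$H^{-2}\le p\le Q/\Lambda,\qquad Q\le1/\Lambda,\qquad h_0\ge\nu^{-1/2},\qquad q_0\le\min\{pe^{\omega h_0/2},Q\}.\tag{8}$$
Here $Q$ is the weight that the relay should reach, and $p$ bounds the rate of all disturbances.

Put $q_{-1}=0$. Given $t_j$ and $h_j$, define
$$Q_j=\max\bigl\{Bq_{j-1},\ \min\{pe^{\omega h_j/2},Q\}\bigr\},\qquad b_j=\frac{\theta h_j}{10Q_j},\qquad g_j(t)=H_t-H_{t_j+1}.$$
The next *checkpoint* $t_{j+1}$ is the first $t\in(t_j,T)$ with $\eta_t\ge K\max\{b_j,g_j(t)\}$. If there is none, put $t_{j+1}=T$ and $J=j$. In both cases set
$$q_{j+1}=\frac{\theta h_j}{10\max\{b_j,g_j(t_{j+1})\}}.$$
If $t_{j+1}<T$, continue with $h_{j+1}=q_{j+1}\eta_{t_{j+1}}$.

*Phase $j$* consists of the times $t_j<t\le t_{j+1}$. For $t$ in phase $j$, the definitions give
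$$q_{j+1}\le Q_j,\qquad q_{j+1}g_j(t)\le\frac{\theta h_j}{10},\qquad\max\{b_j,g_j(t)\}\le(1+K)^{t-t_j-1}b_j,\tag{9}$$
and $h_{j+1}\ge h_j/\theta$ for $j<J$. Summing a geometric series shows that, for $t$ in phase $j$,
$$q_1,\dots,q_j\ge p/\omega^2\ \text{ and }\ p\,g_j(t)\le\omega^2\theta h_j/10\quad\Longrightarrow\quad p(H_t-H_{t_0+1})\le2\omega^2h_j.\tag{10}$$

The relay has points $0,\dots,J+1$, with weights $q_0,\dots,q_{J+1}$. It also has a *damper* $j'$ for each $1\le j\le J$ with $g_j(t_{j+1})\ge b_j$. For such $j$, let $t_j^*$ be the first time of phase $j$ with $g_j(t_j^*)\ge b_j$. Then $g_j(t_j^*)\le(1+K)b_j$, and we set
$$q_{j'}=40\theta h_j/g_j(t_j^*)\le400\,Q_j.$$
Let $I$ be the set of all relay points, including dampers. Their *offsets* are $\beta_{j+1}=\beta_{j'}=\omega\min\{h_j,D\}$ and $\beta_0=\beta_1$.

The first lemma on the relay concerns only the schedule.

**Lemma A.3.** *Let $\rho_j=h_j/H_{t_j+1}$ and $r_j=\min\{\rho_j,Q_j\}$. Suppose that $(t_0+1,T]$ contains at most $2N$ doubling times, and that $r_k\ge\frac14(1+K)^{-N}Q$ for some $k\le\min\{N,J\}$. Then $J=O(N)$, and*
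$$q_{j+1}\ge Qe^{-O(N)}\quad(k\le j\le J),\qquad h_J\ge QHe^{-O(N)},\tag{11}$$
$$\sum_{i\in I}q_i\le Q\Lambda^{1/4},\qquad\sum_{i\in I}q_ie^{-\beta_i}\le p/h_0.\tag{12}$$

*Proof.* Let $N_j$ count the doubling times in $(t_j+1,t_{j+1}+1]$, so that $\sum_jN_j\le2N$. Since $\max\{b_j,H_{t_j+1}\}\le h_j/r_j$, Lemma A.1 gives
$$\max\{b_j,H_{t_{j+1}}\}\le2(2+2K)^{N_j}\frac{h_j}{r_j},\qquad\text{so}\qquad q_{j+1}\ge\frac\theta{20}(2+2K)^{-N_j}r_j.\tag{13}$$
For $j<J$ we have the following three bounds.

- $Q_{j+1}\ge Bq_j\ge B\rho_j\ge r_j/(2\theta)$.
- If $N_j=0$, then $\rho_{j+1}\ge\rho_j/(2\theta)$, by Lemma A.1.
- In general, $1/\rho_{j+1}=H_{t_{j+1}}/h_{j+1}+1/q_{j+1}\le(22/\theta)(2+2K)^{N_j}/r_j$, by (13).

Together they give $r_{j+1}\ge e^{-O(N_j)}r_j/(2\theta)$. Hence $r_j\ge(2\theta)^{-(j-k)}Qe^{-O(N)}$ for $j\ge k$.

On the other hand, $Q_0\le Q$, $Q_1\le BQ$ and $Q_j\le\max\{BQ_{j-2},Q\}$. Hence $r_j\le Q_j\le(4\theta)^{-(j+1)}Q$. Comparing the two bounds at $j=J$ gives $2^J\le e^{O(N)}$. So $J=O(N)$, and $Q_j\le Qe^{O(N)}$ for all $j$. This proves the first half of (12). Since $t_{J+1}=T$, (11) follows from (13).

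An induction starting from (8) shows that $Q_j\le pe^{\omega h_j/2}$, because $B\le e^{\omega(h_j-h_{j-1})/2}$. Also $Q_j\le1\le pe^{\omega D/2}$. Thus $q_i\le400\,pe^{\beta_i/2}$ for all $i\in I$, and
$$\sum_{i\in I}q_ie^{-\beta_i}\le800\,p\sum_{j=0}^J\bigl(e^{-\omega h_j/2}+H^{-10}\bigr)\le p/h_0.$$
The last step uses $h_j\ge\theta^{-j}h_0$ and $\nu^{-1/2}\le h_0\le H$. ∎

We now choose the vectors. Let $E$ be the symmetric matrix indexed by $I$ with unit diagonal, with
$$E_{j,j+1}=-\theta,\qquad E_{j',j}=-8\theta,\qquad E_{j',j-1}=\tfrac14,$$
and with all other entries zero. It is diagonally dominant, so it is the Gram matrix of unit vectors $\mathbf z_i$. We take these orthogonal to $\mathbf e_1,\dots,\mathbf e_5$ and set
$$\mathbf x_i=\mathbf z_i+\kappa_i\mathbf e-\omega\mathbf e_4+\tfrac18\sqrt\theta\,\mathbf e_5,$$
with $|\kappa_i|\le2\omega$ to be chosen. The Gram matrix $\Gamma$ of these points satisfies
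$$\theta/100\le\Gamma_{il}-E_{il}\le\theta/50\qquad(i,l\in I).$$

The next lemma shows that, once started, the relay runs until time $T$. The terms $u_i$ stand for the influence of points outside $I$.

**Lemma A.4.** *For $i\in I$ and $t>t_0$, let $\alpha_i(t)\ge0$ follow (5) with $m_i=(\Gamma\alpha)_i+u_i$, except that $\alpha_0$ may be held constant. Assume (12), that $q_1,\dots,q_{J+1}\ge p/\omega^2$, and that*

1. *$h_0/2\le\alpha_0(t_0+1)\le3h_0/2$ and $\sum_{i\ne0}\alpha_i(t_0+1)\le\omega h_0$;*
2. *$|u_i(t_0+1)-\beta_i|\le\omega h_0$ and $|u_i(t+1)-u_i(t)|\le p\eta_t$.*

*Then, at all times of phase $j$,*
$$h_j/2\le\alpha_j\le2h_j,\qquad\sum_{i\ne j}\alpha_i\le\zeta h_j,\tag{14}$$
*and $m_{j+1}\le-\theta h_j/3$.*

*Proof.* Call point $i$ *idle* when $m_i\ge\beta_i$. By (12), the idle points have total rate at most $p$. Fix a phase $j$ and write $h=h_j$. By (10), at any time of this phase, the gains made while idle since time $t_0+1$ total at most $\omega h$. For the same reason, $|u_i-\beta_i|\le2\omega h$.

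We use induction on $j$. The hypothesis is that at time $t_j+1$,

- $h/2\le\alpha_j\le3h/2$ and $\sum_{i\ne j}\alpha_i\le\zeta h/2$;
- the points $l\ge j+1$ and the dampers $l'$ with $l\ge j$ have been idle in all earlier phases.

This holds for $j=0$. Within the phase we use induction on time. Suppose that (14) holds up to the current time $t$.

*Step 1: every point other than $j-1$, $j+1$ and $j'$ is idle.* Such a point has $\Gamma_{ij}\ge\theta/100$, and all entries of $\Gamma$ are at least $-8\theta$. So
$$m_i-\beta_i\ge\theta h/200-8\theta\zeta h-2\omega h>0.$$

*Step 2: point $j+1$ is misclassified.* The only positive entries in its row of $E$ belong to itself and to the damper $(j+2)'$, if that exists. By (9) and Step 1, these two coefficients sum to at most $\theta h/10+2\omega h$. Also $u_{j+1}\le3\omega h$. Therefore
$$m_{j+1}\le-0.49\,\theta h+\theta h/10+\theta\zeta h/50+5\omega h\le-\theta h/3.$$
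In particular, its rate is at least $q_{j+1}/2$.

*Step 3: point $j-1$ and the damper, for $j\ge1$.* In the steps before $t_{j+1}$ at which $g_j<b_j$, point $j-1$ gains at most
$$q_{j-1}(1+K)b_j\le\frac{(1+K)\theta h}{10B}\le\frac{\zeta h}{10}.$$
If there is no damper, these are all the steps of the phase before $t_{j+1}$. In that case we also have $q_{j-1}\le Q_j/B=q_{j+1}/B$.

Suppose there is a damper. The only negative entry in its row of $\Gamma$ belongs to the idle point $j$. That point and $u_{j'}$ together lower $m_{j'}$ by at most $2p\eta_t$ in step $t$. Point $j+1$ raises it by at least $\theta q_{j+1}\eta_t/200\ge2p\eta_t$. So (3) applies to $m_{j'}$ with $a=q_{j'}\eta_t$.

At the start of the phase, $m_{j'}\ge-17\theta h$. For $t\ge t_j^*$ it follows that
$$\Psi(m_{j'}(t))\ge q_{j'}g_j(t)-17\theta h\ge q_{j'}g_j(t)/2\ge1.$$
Hence $m_{j'}(t)\ge0$, and the damper's rate is at most $4/g_j(t)$.

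Expanding $m_{j'}\ge0$ gives $\alpha_{j'}+\alpha_{j-1}/4\ge7\theta\alpha_j$. Consequently,
$$m_{j-1}-\beta_{j-1}\ge\alpha_{j-1}+\alpha_{j'}/4-\theta\alpha_j-8\theta\zeta h-2\omega h\ge\tfrac34\theta\alpha_j-10\omega h>0.$$
So point $j-1$ is idle from time $t_j^*$ on.

The damper gains at most $40\theta h$ in this phase before $t_j^*$. In each later step before $t_{j+1}$ we have $\eta_t<Kg_j(t)$, so it gains at most $4K\le\theta h$. It is idle whenever $\alpha_{j'}\ge17\theta h$. Its non-idle gains in the steps before $t_{j+1}$ thus total at most $58\theta h$.

*Step 4: closing the inductions.* If $t<t_{j+1}$, then at time $t+1$ we have $\alpha_j\le3h/2+\omega h$ and
$$\sum_{i\ne j}\alpha_i\le\zeta h/2+\omega h+\theta h/10+\zeta h/10+58\theta h\le\zeta h.$$
So (14) holds throughout the phase.

If $j<J$, point $j+1$ gains between $h_{j+1}/2$ and $h_{j+1}$ in step $t_{j+1}$. In that step the other points have total rate at most $p+q_{j+1}/B+40q_{j+1}/(\theta h)$. Here the last term equals $4/g_j(t_{j+1})$ when the damper exists. After the step, their coefficients sum to at most
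$$3h+\Bigl(\omega^2+\frac1B+\frac{40}{\theta h}\Bigr)h_{j+1}\le\zeta h_{j+1}/2.$$
With Step 1, this gives the induction hypothesis for phase $j+1$. ∎

Whenever Lemmas A.2–A.4 apply, point $J+1$ gives
$$\mathcal L(\mathbf w_T)\ge q_{J+1}\theta h_J/3\ge Q^2He^{-O(N)}.\tag{15}$$
It remains to start the relay with $Q^2H\ge\Lambda^2$. Put $X_0=\Lambda^2H_\sigma$, and call a doubling time $\tau$ *late* if $H_\tau\ge X_0$.

#### Case 1: at most $2N$ late doubling times

Here a single long step starts the relay.

*Choice of parameters.* Let $M=\omega^{-4}$. Let $t_0$ be the first step $t\in[\sigma,T)$ with $\eta_t\ge M\max\{X_0,H_t\}$, and let $t_0=T$ if there is none. Put $X=\max\{X_0,H_{t_0}\}$. Then $X\le\Lambda^3H_\sigma$. Indeed, if $X>X_0$, apply Lemma A.1 from the last time at which $H_t<X_0$.

Let $Z=\eta_{t_0}/X\ge M$ if $t_0<T$, and let $Z=M$ otherwise. Set
$$\xi=D/\sqrt Z\le\omega^2D,\qquad\kappa_0=-1/\sqrt Z,\qquad Q=q_0=\xi/(4X).$$

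If $t_0=T$, then $X\ge H$, so by (6) the schedule is of type I. Take point $0$ as the only ordinary point. Its weight is small enough for Lemma A.2, and $\alpha_0\le QX=\xi/4$ at all times. So (7) holds and $m_0(T)\le-\xi/4$. By (6), the final loss is at least $Q\xi/4=D^2/(16MX)\ge\Lambda$, as required.

Now let $t_0<T$. For type I, $Q^2H\ge Q^2\eta_{t_0}=D^2/(16X)\ge\Lambda^2$. For the other types, $X\le2\Lambda^{11}$ and $Z\le\Lambda^6X$. So $Q^2\ge1/(X^2Z)\ge\Lambda^{-40}$, and again $Q^2H\ge\Lambda^2$.

Put $p=H^{-2}$, and $\kappa_i=\omega$ for $i\ne0$. Since $h_0=D\sqrt Z/4\ge D/(4\omega^2)$, condition (8) holds, $Q_0=Q$, and $r_0\ge Q/2$. All doubling times after $t_0$ are late, so Lemma A.3 applies with $k=0$. It gives $q_j\ge p/\omega^2$ for all $j\ge1$, as well as the weight bound needed in Lemma A.2.

*Starting the relay.* We have $\alpha_0\le\xi/4$ up to time $t_0$. We claim that $\sum_{i\in I\setminus\{0\}}\alpha_i\le\xi/8$ up to time $t_0+1$. At time $\sigma$ this sum is at most $Q\Lambda^{1/4}H_\sigma\le\xi/16$. While the claim holds and $\sigma\le t\le t_0$, every $i\ne0$ has $m_i\ge\omega D-\xi\ge10R$. The further gains therefore total at most $H^{-9}\le\xi/16$, which proves the claim.

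It follows that $m_0(t_0)\le-\xi+2(\xi/4+\xi/8)<0$. So $h_0/2\le\alpha_0(t_0+1)\le h_0+\xi/4$, and condition 1 of Lemma A.4 holds. Condition 2 holds because $u_i=\kappa_id$ and $\beta_i=\omega D$, so that $|u_i-\beta_i|\le3\omega D\le\omega h_0$.

Finally we check (7). Until the end of phase $0$, $\kappa_0\alpha_0\ge-2h_0/\sqrt Z=-D/2$. In phase $j\ge1$, (14) gives $\kappa_j\alpha_j+\kappa_0\alpha_0\ge0$. So (15) gives $\mathcal L(\mathbf w_T)\ge\Lambda$.

#### Case 2: more than $2N$ late doubling times

Here the clock starts the relay.

*Choice of parameters.* Among the last $2N+1$ doubling times, there are three consecutive ones $\tau<\tau'<\tau''$ with $\tau''-\tau\le T/N\le N$. Let $\Delta=H_{\tau'}-H_\tau\ge H_{\tau'}/2$. Let $t_0$ minimize $f(t)=H_t-t\Delta/(2N)$ over $\tau\le t\le\tau'$. Since $f(\tau')-f(\tau)\ge\Delta/2$, we have $t_0<\tau'$. Set
$$p=\frac D{4H_{t_0+1}},\qquad q_0=\omega p,\qquad Q=\frac D{\Lambda H_\sigma}.$$
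Then $p\ge D/(8\Delta)$, and the minimality of $f(t_0)$ gives
$$p(H_t-H_{t_0})\ge\frac{D(t-t_0)}{16N}\quad(t_0\le t\le\tau'),\qquad p(H_{\tau'}-H_{t_0})\ge\frac D{16}.\tag{16}$$
In particular, $\omega D/(16N)\le h_0\le\omega D/4$. Condition (8) now follows from (6) and the fact that $\tau$ is late.

We also have $Q^2H\ge\Lambda^2$. For type I this follows from $Q^2H\ge D^2/(\Lambda^2H_\sigma)$, and for the other types from $Q\ge\Lambda^{-9}$.

*The weights reach $Q$.* Call $j$ *early* if $pe^{\omega h_j/2}<Q$. The early indices form an initial segment, and they satisfy $h_j<2R/\omega$. We show by induction that every early $j$ has $t_{j+1}<\tau'$ and $q_{j+1}\ge p/\omega^2$.

Let $n_j=\lfloor\omega h_j/(4\ln(1+K))\rfloor$ and $t=\min\{t_{j+1},\,t_j+1+n_j\}$. By (9) and $Q_j\ge pe^{\omega h_j/2}$,
$$\max\{b_j,g_j(t)\}\le e^{-\omega h_j/4}\,\frac{\theta h_j}{10p}\le\frac{\omega^2\theta h_j}{10p}.\tag{17}$$
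By (10) and (6),
$$p(H_t-H_{t_0})\le h_0/\omega+2\omega^2h_j\le2h_j/\omega<4R/\omega^2<D/16.$$
The second part of (16) now gives $t<\tau'$. The first part then gives
$$t-t_0\le\frac{32Nh_j}{\omega D}\le\frac{64000\,\nu h_j}\omega\le n_j.$$
So $t=t_{j+1}$, and (17) gives $q_{j+1}\ge p/\omega^2$. This completes the induction.

In particular, $J$ is not early. Let $l$ be the first index that is not early. Then $t_l<\tau'$, and $Q_j\ge Q$ for $j\ge l$. Let $k$ be the last index with $t_k<\tau''$, so that $l\le k\le\min\{N,J\}$. By (9), $q_{j+1}\ge(1+K)^{-N}Q$ for $l\le j<k$, and $g_k(\tau'')\le(1+K)^Nb_k$. Adding up the step-sizes in these phases gives
$$\frac{H_{\tau''}}2\le H_{\tau''}-H_{t_l+1}\le\sum_{j=l}^{k-1}\frac{\theta h_j/10+h_{j+1}}{q_{j+1}}+g_k(\tau'')\le\frac{2(1+K)^Nh_k}Q.$$
Since $H_{t_k+1}\le H_{\tau''}$, we get $r_k\ge\frac14(1+K)^{-N}Q$, and Lemma A.3 applies. As $p\le Q/\Lambda$, we now have $q_j\ge p/\omega^2$ for all $1\le j\le J+1$.

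*Starting the relay.* We remove point $0$ from the dataset and add the clock $\mathbf x_c=\mathbf e_4-\mathbf e$, with weight $p$. By (12), the ordinary points have total weight at most $Q\Lambda^{1/2}$, as Lemma A.2 requires. For $i\in I\setminus\{0\}$, the anchor and the clock contribute
$$v_i(t)=\kappa_id(t)-(\kappa_i+\omega)\alpha_c(t)$$
to $m_i(t)$. We choose $\kappa_i$ so that, at time $t_0+1$, this imitates the missing point. Define $\Gamma_{i0}$ using $\kappa_0=0$, so that it does not depend on $\kappa_i$. Let $\kappa_i$ solve
$$\kappa_iD-(\kappa_i+\omega)D/4=\Gamma_{i0}h_0+\beta_i.\tag{18}$$
Since $-\theta\le\Gamma_{i0}\le0.26$, $h_0\le\omega D/4$ and $0\le\beta_i\le\omega D$, the solution lies in $[\omega/4,2\omega]$.

For $\sigma\le t\le t_0$ we have $\alpha_c\le pH_t\le D/4$, so $m_c\le2\alpha_c-D\le-D/2$. The clock's rate is thus at least $p(1-e^{-D/2})$, and
$$D/4-pH_\sigma-1\le\alpha_c(t_0+1)\le D/4.\tag{19}$$

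We claim that $\sum_{i\in I\setminus\{0\}}\alpha_i\le\omega^2h_0$ up to time $t_0+1$. At time $\sigma$, both this sum and $pH_\sigma$ are at most $D/\Lambda^{1/2}\le\omega^2h_0/2$. While the claim holds and $\sigma\le t\le t_0$, (18) and $\omega p\eta_{t_0}=h_0$ give
$$m_i(t)\ge-8\theta\omega^2h_0+\Gamma_{i0}h_0+\beta_i+\omega p(H_{t_0+1}-H_t)\ge\beta_i+\omega p(H_{t_0}-H_t).$$
By (12), the further gains total at most
$$\frac p{h_0}\sum_{t\le t_0}\eta_te^{-\omega p(H_{t_0}-H_t)}\le\frac p{h_0}\Bigl(\eta_{t_0}+\int_0^\infty e^{-\omega px}\,dx\Bigr)\le\frac2\omega\le\frac{\omega^2h_0}2.$$
This proves the claim.

For $t>t_0$, put $\alpha_0\equiv h_0$, $u_0\equiv\beta_0$, and $u_i=v_i-\Gamma_{i0}h_0$ for $i\ne0$. Then $m_i=(\Gamma\alpha)_i+u_i$ for all $i\ne0$. Condition 1 of Lemma A.4 follows from the claim. By (18) and (19),
$$|u_i(t_0+1)-\beta_i|\le H^{-9}+3\omega(pH_\sigma+1)\le\omega h_0.$$
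In step $t$, $u_i$ changes by at most $(H^{-10}+3\omega p)\eta_t\le p\eta_t$. So condition 2 holds as well.

Finally we check (7). Its only negative term is $-\alpha_c$. We have $\alpha_c\le D/4$ up to time $t_0+1$, and $\alpha_c\le D/4+2\omega^2h_j$ in phase $j$, by (10). For $j=0$ this is at most $D$. For $j\ge1$, the excess over $D/4$ is covered by $\kappa_j\alpha_j\ge\omega h_j/8$. So (15) gives $\mathcal L(\mathbf w_T)\ge\Lambda$.

#### The margin

In both cases all points have norm at most $2$, and their total weight is at most $1/8+\Lambda^{-1/2}\le1/4$. Their inner products with $\mathbf e_2+\mathbf e_4+\mathbf e_5$ are $\nu$ for $\mathbf x_a$, $\nu^2$ for $\mathbf x_{\bar a}$, $1$ for the clock, and $\sqrt\theta/8-\omega$ for the relay.

After we halve the points and add the orthogonal unit vector, Assumption 3.1 holds with $\gamma_0=\nu^2/4$. The final loss is at least $\Lambda=H^{1/100}$. This proves Theorem 3.4. ∎

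## Appendix B: Results Adapted from Prior Works

The following lemma is a variable-step version of the potential argument for gradient norms in smooth convex optimization; see Taylor and Bach (2019).

**Lemma B.1.** *Suppose that $\eta_kG(\mathbf w_k)\le1/2$ for all $k<t$, and let $A_k=\sum_{l<k}\eta_l$. Then the loss is non-increasing up to time $t$, and for every $\mathbf u$,*
$$A_t\mathcal L(\mathbf w_t)+\tfrac12\|\nabla\mathcal L(\mathbf w_t)\|^2\sum_{k<t}A_k\eta_k\le A_t\mathcal L(\mathbf u)+\tfrac12\|\mathbf u\|^2.$$

*Proof.* Write $\mathbf g_k=\nabla\mathcal L(\mathbf w_k)$. By (2), step $k$ has length at most $1/2$, and $\eta_k\nabla^2\mathcal L\preccurlyeq\frac12e^{1/2}\mathbf I\preccurlyeq\mathbf I$ along it. Hence
$$\mathcal L(\mathbf w_{k+1})\le\mathcal L(\mathbf w_k)-\tfrac12\eta_k\|\mathbf g_k\|^2.$$
Also $\mathbf g_{k+1}=(\mathbf I-\eta_k\mathbf M_k)\mathbf g_k$, where $\mathbf M_k$ is the average Hessian along the step. So $\|\mathbf g_{k+1}\|\le\|\mathbf g_k\|$.

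Convexity and the descent inequality give
$$\tfrac12\|\mathbf w_{k+1}-\mathbf u\|^2\le\tfrac12\|\mathbf w_k-\mathbf u\|^2-\eta_k\bigl(\mathcal L(\mathbf w_{k+1})-\mathcal L(\mathbf u)\bigr).$$
Therefore $A_k(\mathcal L(\mathbf w_k)-\mathcal L(\mathbf u))+\frac12\|\mathbf w_k-\mathbf u\|^2$ decreases in step $k$ by at least $\frac12A_k\eta_k\|\mathbf g_k\|^2\ge\frac12A_k\eta_k\|\mathbf g_t\|^2$. Summing over $k<t$ completes the proof. ∎
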